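\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\bD}{\overline{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\xout}{x^{\mathsf{output}}}

\title{RIPPLE: The Computation--Communication Frontier of Decentralized Nonconvex Finite-Sum Optimization\\ at Every Level of Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding a stationary point of a nonconvex finite sum held by $n$ networked agents with $m$ samples each. Let $K=L\Delta/\epsilon$ be the iteration complexity of gradient descent. DESTRESS and its successors use $O(m+\sqrt{m/n}\,K)$ sample gradients per agent, and their communication cost is at least $K$ times a network factor. We show that the network factor need only multiply $\theta K$, where $\theta L$ is the Lipschitz constant of the difference between local and global gradients. The value $\theta=2$ is always valid, so no assumption is added. For $m\ge n$, our algorithm RIPPLE keeps the gradient complexity of DESTRESS and uses
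\[
O\big(D+\theta\bD K+(1+h)\sqrt{n/m}\,K\big)
\]
rounds. Here $D$ is the diameter, $\bD\le D$ is an average distance, and $h\le\ln n$ is bounded on grids.

Varying one batch size trades parallel computation time against total computation and communication. We prove lower bounds for arbitrary randomized protocols which show that this curve is the entire Pareto frontier. On every connected graph and for every $\theta$, any protocol is matched by RIPPLE within constant factors in both measures of computation and within $O(\log n)$ in rounds. The last factor is constant on two-dimensional grids and on graphs of bounded diameter.
\end{abstract}

\section{Introduction}

Consider $n\ge2$ agents at the vertices of a connected undirected graph. Agent $i$ holds a set $\cM_i$ of $m$ samples and can talk only to its neighbors. With $\cM$ the disjoint union of these sets and $N=mn$, the agents wish to solve
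\begin{equation}
\min_{x\in\R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x):=\frac1m\sum_{z\in\cM_i}\ell(x;z).
\end{equation}
Each loss is $L$-smooth and may be nonconvex, so the target is a point with $\E\|\nabla f(\xout)\|^2\le\epsilon$. Let $\Delta$ bound the initial optimality gap and put $K=L\Delta/\epsilon$.

Li, Li and Chi \cite{destress} proved that DESTRESS reaches this target with $O(m+\sqrt{m/n}\,K)$ incremental first-order oracle (IFO) calls per agent and $\widetilde O((\sqrt{mn}+K)/\sqrt{1-\alpha})$ rounds, where $\alpha$ is the mixing rate of the network. DEAREST \cite{dearest,dearestplus} removed the term $\sqrt{mn}$. The resulting bounds are optimal in the worst case, up to logarithms \cite{ptj,ludesa}.

The communication lower bound uses local objectives whose curvatures differ by order $L$. They can be much closer. For quadratic losses and independent, identically distributed samples, they differ by $\widetilde O(L/\sqrt m)$ \cite{dane}. We therefore track a number $\delta=\theta L$ such that every $\nabla f_i-\nabla f$ is $\delta$-Lipschitz. When $\theta$ is small, one agent can work alone for a long time, which saves communication but gives up parallelism. This paper determines how much of each can be kept.

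\subsection{Our contributions}

We count three resources. The \emph{parallel time} $\sP$ is the number of computation steps, where each agent makes at most one IFO call per step. In particular, $\sP$ bounds the IFO count of every agent. The \emph{work} $\sW$ is the total number of IFO calls, and $\sR$ is the number of communication rounds.

\begin{itemize}
\item \textbf{A faster algorithm} (Theorem~\ref{thm:main}, Corollary~\ref{cor:upper}). For each integer $b$ with $\sqrt{m/n}\le b\le\lceil\sqrt m\rceil$, RIPPLE attains
\begin{equation}\label{eq:upper}
\begin{aligned}
\sP&=O(m+bK),\\
\sW&=O\Big(N+\frac mbK+\min\{1,\theta\sqrt m\}\sqrt N\,K\Big),\\
\sR&=O\Big(D+\theta\bD K+\mathbf 1_{\{b<\sqrt m\}}\frac{1+h}{b}K\Big).
\end{aligned}
\end{equation}
The graph parameters $\bD\le D$ and $h\le\ln n$ are defined in Section~\ref{sec:prelim}.

\item \textbf{Matching lower bounds} (Theorem~\ref{thm:lower}, Corollary~\ref{cor:frontier}). Besides bounds on each resource, we prove two trade-offs that hold on every graph, even when $\theta=0$:
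\[
\sP\sW=\Omega(mK^2),\qquad\qquad \sP\sR=\Omega(K^2)\quad\text{whenever }\sP\le c\sqrt m\,K.
\]
Consequently \eqref{eq:upper} describes all achievable triples, up to constants in $\sP$ and $\sW$ and a factor $O(\log n)$ in $\sR$.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
\toprule
Algorithm & Per-agent IFO calls & Communication rounds\\
\midrule
DESTRESS \cite{destress} & $\sqrt{m/n}\,K$ & $K/\sqrt{1-\alpha}$\\
DEAREST \cite{dearest,dearestplus} & $\sqrt{m/n}\,K$ & $K/\sqrt{1-\alpha}$\\
BVR-L-SGD \cite{bvr} run over a spanning tree & $\sqrt{m/n}\,K$ & $(\theta D+D\sqrt{n/m})K$\\
RIPPLE, $b=\lceil\sqrt{m/n}\rceil$ (this paper) & $\sqrt{m/n}\,K$ & $(\theta\bD+\sqrt{n/m})K$\\
\bottomrule
\end{tabular}
\caption{The $\epsilon$-dependent terms for $m\ge n$, without constants or logarithms. The third row translates a server/client bound by charging $O(D)$ rounds for each aggregation.}
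\label{tab:one}
\end{table}

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
\toprule
 & Dense Erd\H{o}s--R\'enyi graph & 2-D grid & Path\\
\midrule
DESTRESS, DEAREST & $1$ & $\sqrt n$ & $n$\\
BVR-L-SGD over a tree & $\theta+\sqrt{n/m}$ & $\theta\sqrt n+n/\sqrt m$ & $\theta n+n^{3/2}/\sqrt m$\\
RIPPLE & $\theta+\sqrt{n/m}$ & $\theta\sqrt n+\sqrt{n/m}$ & $\theta n+\sqrt{n/m}\,\log n$\\
Lower bound (this paper) & $\theta+\sqrt{n/m}$ & $\theta\sqrt n+\sqrt{n/m}$ & $\theta n+\sqrt{n/m}$\\
\bottomrule
\end{tabular}
\caption{The coefficient of $K$ in the number of rounds, for $m\ge n$. The last row applies, for large $n$, to all protocols with $\sP=O(\sqrt{m/n}\,K)$.}
\label{tab:two}
\end{table}

\paragraph{Comparisons with existing algorithms.}
Tables~\ref{tab:one} and~\ref{tab:two} list the strongest earlier guarantees that we know.
\begin{itemize}
\item \emph{Communication.} Take $m\ge n$ and $\theta=m^{-1/2}$. On grids and paths, RIPPLE reduces the leading term of DESTRESS and DEAREST by a factor $\sqrt m$, and that of BVR-L-SGD over a tree by a factor $\sqrt n$. The per-agent IFO complexity is unchanged. On graphs of bounded diameter, the leading term of our round bound is already that of \cite{bvr}; there we add its optimality and the bound on work.

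\item \emph{Computation.} The work is always $O(N+\sqrt N K)$. If $\theta\ll m^{-1/2}$ and $b\gg\sqrt{m/n}$, its leading term is smaller than the worst-case optimum $\sqrt NK$, by a factor of up to $\sqrt n$.

\item \emph{Where there is no gain.} For $\theta$ of order one, the known worst-case rates cannot be improved beyond logarithms. Our round bound is then $O(D+\bD K)$, which is $O(K\log n/\sqrt{1-\alpha})$. On bounded-degree expanders it can exceed the gossip bound by a factor $\log n$. When $m<n$, RIPPLE has optimal parallel time and matches the IFO count of DESTRESS on average over the agents, but some agents make order $m+K$ calls.
\end{itemize}

\subsection{Additional related works}

\paragraph{Stochastic variance-reduced methods.}
Our estimators use the recursive gradient differences of SARAH and SPIDER \cite{sarah,spider}, and the random activation of \cite{destress}. Peng, Tang and Jia \cite{ptj} recently proved that $\Theta(N+\sqrt NK)$ is the centralized IFO complexity when each loss is smooth. Our hard functions use their chain of gates on radially normalized blocks, which builds on \cite{carmon}. We replace their random sign tables by randomly rotated configurations of vectors. Different configurations then force different combinations of resources.

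\paragraph{Decentralized stochastic nonconvex optimization.}
D-GET \cite{dget} and GT-SARAH \cite{gtsarah} preceded DESTRESS. The later version of DEAREST \cite{dearestplus} also separates parallel time from work. It exploits a different refinement, namely that $f$ may be smoother than the losses, and our tables refer to the case where these constants are comparable. Delayed aggregation over a tree appears in \cite{ad,relay}, and the use of a pivot agent helped by nearby agents in \cite{fragile}. Placing complementary parts of a hard function on distant agents is a standard route to round lower bounds \cite{as,scaman,ludesa}.

\paragraph{Optimization under similarity.}
Correcting one local objective by an occasional global gradient goes back to DANE \cite{dane}. With a server, BVR-L-SGD \cite{bvr} and CE-LSGD \cite{patel} combine this idea with recursive gradients for nonconvex problems, and our inner loop follows them. The latter paper also gives lower bounds for stochastic oracles. Sampling clients under similarity is studied in \cite{kj,saber}, and decentralized convex problems in \cite{takezawa}. The main new step in our algorithm is to re-estimate each past gradient difference from a ball of agents that grows as their answers arrive.

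\subsection{Paper organization and notation}

Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:results} states the guarantees, and Section~\ref{sec:end} lists what remains open. All proofs are in the appendices. The paper contains no experiments.

We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The symbols $O$, $\Omega$ and $\gtrsim$ hide universal constants, and $\widetilde O$ also hides logarithms. A ratio with denominator zero is $+\infty$.

\section{Preliminaries and Proposed Algorithm}\label{sec:alg}

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Communication.}
In one round of RIPPLE, an agent sends at most one vector of $\R^d$ to each neighbor. Choose as \emph{root} an agent whose average distance to all agents is smallest, and fix a breadth-first tree from it. Number the agents by distance from the root, so that the distances satisfy $0=\rho_1\le\dots\le\rho_n$ and $\rho_i\le i-1$.

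\paragraph{Graph parameters.}
Let $D$ be the diameter and $\nu(r)=|\{i:\rho_i\le r\}|$. Define
\[
\bD=\frac1n\sum_{i=1}^n\rho_i,\qquad h=\sum_{r=1}^{\rho_n}\frac1{\nu(r)},\qquad
\Lambda=\max_{V_1,V_2}\ \dist(V_1,V_2)\,\frac{\min\{|V_1|,|V_2|\}}n,
\]
where $V_1,V_2$ range over nonempty sets of agents. We have $\bD\ge1/2$, $\Lambda\ge1/3$, and
\begin{equation}\label{eq:h}
h\le\min\{\ln n,\ \bD+2\}.
\end{equation}
The first bound follows from $\nu(r)\ge r+1$. For the second, use $\nu(r)\ge2$ when $1\le r<2\bD$, and $\nu(r)\ge n/2$ when $r\ge2\bD$. On the square grid, $D$, $\bD$ and $\Lambda$ have order $\sqrt n$, and $h=O(1)$. On the path they have order $n$, and $h=\Theta(\log n)$.

Any mixing matrix with rate $\alpha$ in the sense of \cite{destress} satisfies $D=O(\log n/\sqrt{1-\alpha})$, by the argument of \cite{cfm}. Indeed, a Chebyshev polynomial of that degree in the symmetrized matrix is within $1/(2n)$ of the averaging matrix, and so has no zero entry.

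\paragraph{Stochastic gradient differences.}
The notation $\mathsf{Diff}_i(x,x';B)$ stands for the average of $\nabla\ell(x;z)-\nabla\ell(x';z)$ over $B$ fresh, independent, uniform samples $z\in\cM_i$. It costs $2B$ IFO calls. Its mean is $\nabla f_i(x)-\nabla f_i(x')$ and its variance is at most $L^2\|x-x'\|^2/B$.

\subsection{The RIPPLE Algorithm}

The parameters are a step size $\eta$ and positive integers $T,S,b,k,Q,q,J$ with $k\le n$. The root moves from $x^t$ to $x^{t+1}$ by $S$ local steps, starting from an estimate $g^t$ of $\nabla f(x^t)$. Packets travel $J$ hops per outer iteration. The answer of agent $i$ about $x^t$ therefore reaches the root with lag
\[
\tau_i=2\lceil\rho_i/J\rceil .
\]
The first $k$ agents form the \emph{team}. Put
\[
\phi=\frac1k\sum_{i\le k}f_i,\qquad \psi_i=f_i-\phi,\qquad B=bS,\qquad \langle t\rangle=Q\lfloor t/Q\rfloor .
\]
Since $f=\phi+\frac1n\sum_i\psi_i$, the estimate $g^t$ has two parts.

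\paragraph{The team estimate.}
For $t\ge1$, team member $i$ draws $a_i^t=\mathsf{Diff}_i(x^t,x^{t-1};B)$. The members with lag at most $r$ are the first $k_r=\min\{k,\nu(J\lfloor r/2\rfloor)\}$ agents. Each past difference is averaged over all members whose answer has arrived:
\begin{equation}\label{eq:y}
y^t=\nabla\phi(x^{\langle t\rangle})+\sum_{j=\langle t\rangle+1}^{t}\frac1{k_{t-j}}\sum_{i=1}^{k_{t-j}}a_i^j .
\end{equation}
In particular, $y^t=\nabla\phi(x^t)$ when $Q$ divides $t$.

\paragraph{The network correction.}
Every agent estimates its own $\nabla\psi_i$. At multiples $t$ of $Q$, it forms the anchor
\begin{equation}\label{eq:c}
c_i^t=\begin{cases}
\nabla\psi_i(x^t)&\text{if }qQ\mid t,\\
c_i^{t-Q}+q\lambda_i^t\big(\nabla\psi_i(x^t)-\nabla\psi_i(x^{t-Q})\big)&\text{otherwise,}
\end{cases}
\end{equation}
where $\lambda_i^t$ is Bernoulli with mean $1/q$. For $t\ge1$ it also draws
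\[
\tilde a_i^t=\frac{\tilde\lambda_i^t}{\pi}\,\mathsf{Diff}_i\big(x^t,x^{t-1};\lceil kB/n\rceil\big),\qquad \pi=\min\{1,kB/n\},
\]
where $\tilde\lambda_i^t$ is Bernoulli with mean $\pi$. All draws are independent, and a term multiplied by zero is not evaluated.

An anchor takes $Q$ iterations to compute. The latest one available at index $t\ge0$ therefore has index $t^\circ=\max\{0,\langle t-Q+1\rangle\}$, and $t-t^\circ\le2Q-2$. The report of agent $i$ is
\begin{equation}\label{eq:p}
p_i^t=c_i^{t^\circ}+y^{t^\circ}+\sum_{j=t^\circ+1}^t\tilde a_i^j-y^t,
\end{equation}
with $p_i^t=p_i^0$ for $t<0$. If $Q=1$, the sums in \eqref{eq:y} and \eqref{eq:p} are empty.

\begin{algorithm}[h]
\caption{RIPPLE for decentralized nonconvex finite-sum optimization}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} a common point $x^0$ and the parameters $\eta,T,S,b,k,Q,q,J$.
\STATE \textbf{initialization:} each agent computes $\nabla f_i(x^0)$, and the root collects $\nabla f(x^0)$ and $\nabla\phi(x^0)$.
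\FOR{$t=0,\dots,T-1$}
\STATE If $t>0$ and $Q\mid t$, the root sends $x^t$ to the team and waits for $\nabla\phi(x^t)$.
\STATE Each agent $i$ processes index $t-\tau_i/2$, if it is nonnegative. The root forms $y^t$ and
\[
g^t=y^t+\frac1n\sum_{i=1}^np_i^{t-\tau_i}.
\]
\STATE The root sets $u^{t,0}=x^t$ and $v^{t,0}=g^t$.
\FOR{$s=1,\dots,S$}
\STATE The root sets $u^{t,s}=u^{t,s-1}-\eta v^{t,s-1}$ and, if $s<S$,
\[
v^{t,s}=\begin{cases}g^t+\nabla f_1(u^{t,s})-\nabla f_1(x^t)&\text{if }b\mid s,\\
v^{t,s-1}+\mathsf{Diff}_1(u^{t,s},u^{t,s-1};b)&\text{otherwise.}\end{cases}
\]
\ENDFOR
\STATE The root sets $x^{t+1}=u^{t,S}$ and releases the packet $(x^t,y^t)$. All packets advance $J$ hops.
\ENDFOR
\STATE \textbf{output:} a uniform choice $\xout$ among the $u^{t,s}$ with $0\le t<T$, $0\le s<S$, sent to all agents.
\end{algorithmic}
\end{algorithm}

\paragraph{Implementation.}
Agent $i$ has the packet $(x^j,y^j)$ in iteration $j+\tau_i/2$, when it processes index $j$. It spreads the at most $2m$ calls for an anchor $c_i^j$, $j>0$, over the indices $j,\dots,j+Q-1$. The values of $\nabla\phi$ needed in \eqref{eq:c} are $y^j$ and $y^{j-Q}$.

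The upward packet for iteration $t$ holds two sums over a subtree. To them, agent $i$ adds
\[
\mathbf 1_{\{i\le k\}}\sum_{j=\langle t\rangle+1}^{t-\tau_i}\frac{a_i^j}{k_{t-j}}
\qquad\text{and}\qquad \frac1n\big(p_i^{t-\tau_i}-p_i^0\big).
\]
It passes the packet to its parent in the $\rho_i$-th last hop before iteration $t$. That hop follows the computation in iteration $t-\tau_i/2$, so both vectors are ready. They vanish if $t\le\tau_i$. The root knows $\frac1n\sum_ip_i^0=\nabla f(x^0)-y^0$ from the initialization. In each hop an edge carries at most one packet in each direction, so $J$ hops take $2J$ rounds. Packets stay in place during line 4.

\section{Performance Guarantees}\label{sec:results}

\subsection{Assumptions}

We use the two assumptions of \cite{destress}.

\begin{assumption}[Lipschitz gradient]\label{as:smooth}
For every $z\in\cM$, the map $\nabla\ell(\cdot;z)$ is $L$-Lipschitz.
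\end{assumption}

\begin{assumption}[Function boundedness]\label{as:gap}
There is a finite $\Delta>0$ with $f(x^0)-\inf f\le\Delta$.
\end{assumption}

\begin{definition}[Heterogeneity]
An instance has heterogeneity at most $\delta\in[0,2L]$ if $\nabla f_i-\nabla f$ is $\delta$-Lipschitz for all $i$. We write $\theta=\delta/L$.
\end{definition}

Assumption~\ref{as:smooth} implies heterogeneity at most $2L$. The definition does not limit the size of $\nabla f_i-\nabla f$, and it does not require individual losses to resemble one another.

\subsection{Main theorem}

\begin{theorem}[First-order optimality]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:gap} hold, with heterogeneity at most $\delta$. Define
\[
\widehat L=L\left(1+5\cdot\mathbf 1_{\{Q>1\}}\sqrt{\frac Sb\Big(1+\frac Qk+\frac hJ\Big)}\right)
+\delta S\left(13+\frac{12\bD}J+\frac{2(q-1)Q}{\sqrt n}\right).
\]
If $0<\eta\le1/(2\widehat L)$, then Algorithm~\ref{alg:main} satisfies
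\[
\E\|\nabla f(\xout)\|^2\le\frac{2\Delta}{\eta TS}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Delays cause a bias that grows with the distance $\bD$, but this bias is proportional to $\delta$. Sampling noise is proportional to $L$, but it depends on the graph only through $h$. The next corollary, proved in Appendix~\ref{app:upper}, balances the two.

\begin{corollary}[Complexity for finding first-order stationary points]\label{cor:upper}
In the setting of Theorem~\ref{thm:main}, let $K\ge1$ and let $b$ be an integer with $\sqrt{m/n}\le b\le\lceil\sqrt m\rceil$. Put $H=\lceil\min\{1/\theta,K\}\rceil$ and distinguish three cases:
\begin{itemize}
\item[(I)] if $H\le\sqrt m$, put $M=\sqrt N$;
\item[(II)] if $H>\sqrt m$ and $b<\sqrt m$, put $M=m/b$;
\item[(III)] if $H>\sqrt m$ and $b\ge\sqrt m$, put $S=H$, $Q=k=1$ and $J=\lceil\bD\rceil$.
\end{itemize}
In cases (I) and (II), set
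\[
S=\min\{b,H\},\qquad Q=\lceil M/S\rceil,\qquad k=\lceil M/b\rceil,\qquad J=\big\lceil S(h/b+\bD/H)\big\rceil .
\]
In all cases set $q=\lceil H\sqrt n/(QS)\rceil$, $\eta=1/(200L)$ and $T=\lceil400K/S\rceil$. Then $\E\|\nabla f(\xout)\|^2\le\epsilon$ and the bounds \eqref{eq:upper} hold. The bound on work is in expectation, and the other two are deterministic.
\end{corollary}

\subsection{Optimality}

Fix the graph and $m,L,\delta,\Delta,\epsilon$. A \emph{protocol} runs a sequence of computation steps and communication rounds, after which one agent outputs a point. An IFO call returns the value and gradient of one of the caller's losses. Messages may have any size. The queries, messages and output of an agent are arbitrary measurable functions of a shared random seed and its own history. The type of each step and the stopping time may depend on the history of the whole network. We require the number of steps to have a finite bound, however large, that does not depend on $d$.

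A protocol is \emph{correct} if $\E\|\nabla f(\xout)\|^2\le\epsilon$ in every dimension, for every instance that satisfies Assumptions~\ref{as:smooth} and~\ref{as:gap} with heterogeneity at most $\delta$. Its costs $\sP,\sW,\sR$ are the suprema of the expected counts over these instances.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal $c\in(0,1]$ such that, on every connected graph and for $K\ge2048$, every correct protocol satisfies
\begin{align}
\sP&\gtrsim m+\big(1+\sqrt{m/n}\big)K,\label{eq:lbP}\\
\sW&\gtrsim N+\sqrt m\,K+\min\{1,\theta\sqrt m\}\sqrt N\,K+mK^2/\sP,\label{eq:lbW}\\
\sR&\gtrsim D+\theta\Lambda K+\mathbf 1_{\{\sP\le c\sqrt mK\}}\,K^2/\sP.\label{eq:lbR}
\end{align}
\end{theorem}

\begin{corollary}[The frontier]\label{cor:frontier}
Let $K\ge2048$. For every correct protocol with costs $(\sP,\sW,\sR)$, there is a batch size $b$ for which RIPPLE has parallel time $O(\sP)$, work $O(\sW)$, and
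\[
O\big((1+h+\bD/\Lambda)\,\sR\big)
\]
rounds. On every connected graph, $1+h+\bD/\Lambda=O(\log n)$.
\end{corollary}

These results are proved in Appendices~\ref{app:lower} and~\ref{app:frontier}. The factor $1+h+\bD/\Lambda$ is bounded on square grids and on graphs of bounded diameter.

\section{Conclusions}\label{sec:end}

RIPPLE refines the guarantee of DESTRESS to every level of heterogeneity, and it traces the trade-off between parallel time, work and rounds. A factor of at most $O(\log n)$ in rounds remains open on general graphs. The method relies on a spanning tree, takes $\delta$ as an input, and stores $O(Q)$ vectors per agent. We do not know whether a gossip method that stores a constant number of vectors can reach the same frontier.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Sums over $(t,s)$ range over $0\le t<T$ and $0\le s<S$. For a random sequence $w=(w^t)$, let $\|w\|_*^2=\sum_{t=0}^{T-1}\E\|w^t\|^2$. Define
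\[
X=\sum_{t=1}^{T-1}\E\|x^t-x^{t-1}\|^2,\qquad
Y=\sum_{t,s}\E\|u^{t,s+1}-u^{t,s}\|^2=\eta^2\sum_{t,s}\E\|v^{t,s}\|^2 .
\]
By Cauchy--Schwarz, $X\le SY$. We start from the usual descent estimate, as in \cite[Lemma 1]{destress}.

\begin{lemma}[Descent]\label{lem:descent}
We have
\[
\sum_{t,s}\E\|\nabla f(u^{t,s})\|^2\le\frac{2\Delta}\eta+\sum_{t,s}\E\|v^{t,s}-\nabla f(u^{t,s})\|^2-\frac{1-\eta L}{\eta^2}\,Y .
\]
\end{lemma}

\begin{proof}
For any $u$ and $v$, smoothness of $f$ and polarization give
\[
f(u-\eta v)\le f(u)-\tfrac\eta2\|\nabla f(u)\|^2+\tfrac\eta2\|v-\nabla f(u)\|^2-\tfrac\eta2(1-\eta L)\|v\|^2 .
\]
Sum this along the trajectory, using $u^{t,S}=u^{t+1,0}$.
\end{proof}

The following two lemmas are proved in Appendices~\ref{app:inner} and~\ref{app:outer}.

\begin{lemma}[Sum of inner loop errors]\label{lem:inner}
We have
\[
\Big(\sum_{t,s}\E\|v^{t,s}-\nabla f(u^{t,s})\|^2\Big)^{1/2}\le\sqrt S\,\|g-\nabla f(x)\|_*+(L+\delta S)\sqrt Y .
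\]
\end{lemma}

\begin{lemma}[Sum of outer loop errors]\label{lem:outer}
With $V=\mathbf 1_{\{Q>1\}}(1+Q/k+h/J)/B$, we have
\[
\|g-\nabla f(x)\|_*\le\Big(5L\sqrt V+12\delta\Big(1+\frac{\bD}J\Big)+\frac{2\delta(q-1)Q}{\sqrt n}\Big)\sqrt X .
\]
\end{lemma}

Since $X\le SY$ and $B=bS$, the two lemmas give $\sum_{t,s}\E\|v^{t,s}-\nabla f(u^{t,s})\|^2\le\widehat L^2Y$. The step size condition implies $\eta^2\widehat L^2+\eta L\le3/4$. The right side of Lemma~\ref{lem:descent} is therefore at most $2\Delta/\eta$. Dividing by $TS$ proves the theorem. \qed

\section{Proof of Corollary \ref{cor:upper}}\label{app:upper}

The definition of $H$ gives
\begin{equation}\label{eq:H}
\delta H\le L+\delta\le3L,\qquad H\le2K,\qquad K/H\le1+\theta K .
\end{equation}
In cases (I) and (II), we have $S\le M$, $b\le2M$ and $M/b\le n$. Hence
\begin{equation}\label{eq:M}
k\le n,\qquad M\le QS\le2M,\qquad M\le kb\le3M .
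\end{equation}

\paragraph{Step size.}
In cases (I) and (II), $\frac Sb(1+\frac Qk+\frac hJ)\le1+2+1=4$. In case (III), $Q=1$. In all cases each of $S$, $S\bD/J$ and $(q-1)QS/\sqrt n$ is at most $H$. Thus
\[
\widehat L\le11L+27\delta H\le92L,
\]
and $\eta=1/(200L)$ is admissible. Since $400K\le TS\le402K$, Theorem~\ref{thm:main} gives accuracy $\epsilon$.

\paragraph{Counting operations.}
Initialization and output cost $m$ computation steps, $N$ calls and $O(D)$ rounds. Line 4 runs at most $T/Q$ times. Each run costs $m$ steps, $km$ calls and $2\rho_k\le2(k-1)$ rounds.

In each outer iteration, the inner loop costs at most $2bS+2m\lfloor(S-1)/b\rfloor$ calls. This is at most $4bS$, because either $S\le b$ or $b^2\ge m$. The differences $a_i^t$ and $\tilde a_i^t$ cost at most $4B$ steps and $6kB$ expected calls per index. The anchors cost $\lceil2m/Q\rceil$ steps per iteration, and at most $3NT/(qQ)$ expected calls in total. Using $TS=O(K)$, we obtain
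\begin{align*}
\sP&=O\Big(m+\Big(b+\frac m{QS}\Big)K\Big),\\
\sW&=O\Big(N+\Big(kb+\frac{km}{QS}+\frac N{qQS}\Big)K\Big),\\
\sR&=O\Big(D+\Big(\frac JS+\frac{k-1}{QS}\Big)K\Big).
\end{align*}

\paragraph{Computation.}
In the three cases, $m/(QS)$ is at most $\sqrt{m/n}$, $b$ and $\sqrt m$ respectively. So $m/(QS)\le b$ always, and the bound on $\sP$ follows.

Let $Z=\min\{\sqrt N,m\sqrt n/H\}$. We always have $qQS\ge H\sqrt n$. We also have $qQS\ge\sqrt N$, by \eqref{eq:M} in case (I) and by $H>\sqrt m$ otherwise. Hence $N/(qQS)\le Z$. Further, $kb\le3\sqrt N=3Z$ in case (I), and $kb\le4m/b$ in the other cases. Finally, \eqref{eq:H} gives $ZK\le N+\min\{1,\theta\sqrt m\}\sqrt NK$. This proves the bound on $\sW$.

\paragraph{Communication.}
In cases (I) and (II),
\[
\frac JS+\frac{k-1}{QS}\le\frac1S+\frac hb+\frac{\bD}H+\frac1b\le\frac{2+h}b+\frac{1+\bD}H .
\]
If $b\ge\sqrt m$ in case (I), then $b\ge H$, and the right side is $O(\bD/H)$ by \eqref{eq:h}. In case (III) the left side equals $\lceil\bD\rceil/H$. Since $\bD K/H\le D+\theta\bD K$, the bound on $\sR$ follows. \qed

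\section{Proof of Lemma \ref{lem:inner}}\label{app:inner}

Write
\[
v^{t,s}-\nabla f(u^{t,s})=\big(g^t-\nabla f(x^t)\big)+\big(\nabla(f_1-f)(u^{t,s})-\nabla(f_1-f)(x^t)\big)+\omega^{t,s},
\]
where $\omega^{t,s}$ is the sum of the centered mini-batch differences drawn at the inner steps $j$ with $b\lfloor s/b\rfloor<j\le s$.

The expected squares of the first term sum to $S\|g-\nabla f(x)\|_*^2$. Those of the second sum to at most $\delta^2S^2Y$, because $\|u^{t,s}-x^t\|^2\le S\sum_{j=1}^S\|u^{t,j}-u^{t,j-1}\|^2$.

The summands of $\omega^{t,s}$ are martingale differences. The one drawn at step $j$ has second moment at most $L^2\E\|u^{t,j}-u^{t,j-1}\|^2/b$, and it occurs for at most $b$ values of $s$. So $\sum_{t,s}\E\|\omega^{t,s}\|^2\le L^2Y$. Minkowski's inequality completes the proof. \qed

\section{Proof of Lemma \ref{lem:outer}}\label{app:outer}

The points $x^0,\dots,x^j$ are determined by the draws with index less than $j$, including those of the inner loops. The draws with index $j$ are independent of these and of one another. Consequently, after subtracting conditional means, any two distinct random differences $a_i^j$, $\tilde a_i^j$ or anchor updates are orthogonal in $L^2$. All sums below run over deterministic index sets, so their variances add.

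Set $x^t=x^0$ for $t<0$, and extend every error sequence by zero to $t<0$. Delaying such a sequence does not increase $\|\cdot\|_*$. Let
\[
\bar\tau=\frac1n\sum_i\tau_i\le2+2\bD/J .
\]

\subsection{Error of the team estimate}

Let $\varepsilon^t=y^t-\nabla\phi(x^t)$, and let $\phi_r$ be the average of the first $k_r$ local objectives. By \eqref{eq:y}, $\varepsilon=\varepsilon_{\mathsf n}+\varepsilon_{\mathsf b}$. Here $\varepsilon_{\mathsf n}^t$ is the double sum in \eqref{eq:y} with every $a_i^j$ centered, and
\[
\varepsilon_{\mathsf b}^t=\sum_{r=0}^{t-\langle t\rangle-1}\Big(\nabla(\phi_r-\phi)(x^{t-r})-\nabla(\phi_r-\phi)(x^{t-r-1})\Big).
\]

\paragraph{Noise.}
Orthogonality gives
\[
\|\varepsilon_{\mathsf n}\|_*^2\le\sum_{t=0}^{T-1}\sum_{j=\langle t\rangle+1}^t\frac{L^2\,\E\|x^j-x^{j-1}\|^2}{Bk_{t-j}}\le\frac{L^2X}B\sum_{r=0}^{Q-2}\frac1{k_r}.
\]
The last sum is empty when $Q=1$. Otherwise, its terms with $k_r=k$ contribute at most $Q/k$. Every other term equals $1/\nu(lJ)$ with $l=\lfloor r/2\rfloor$ and $lJ<\rho_n$, and each $l$ occurs at most twice. For $l\ge1$, monotonicity of $\nu$ gives
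\[
\frac1{\nu(lJ)}\le\frac1J\sum_{r=(l-1)J+1}^{lJ}\frac1{\nu(r)} .
\]
These terms, together with $l=0$, therefore contribute at most $2+2h/J$. We conclude that $\|\varepsilon_{\mathsf n}\|_*^2\le2L^2VX$.

\paragraph{Bias.}
The function $\phi_r-\phi$ is $(1-k_r/k)$ times the difference of two averages of local objectives. Its gradient is thus $2\delta(1-k_r/k)$-Lipschitz. By Minkowski's inequality,
\[
\|\varepsilon_{\mathsf b}\|_*\le2\delta\sqrt X\sum_{r\ge0}\Big(1-\frac{k_r}k\Big)=2\delta\sqrt X\cdot\frac1k\sum_{i\le k}\tau_i\le2\delta\bar\tau\sqrt X .
\]
The last step holds because $\tau_i$ is nondecreasing in $i$. Altogether,
\begin{equation}\label{eq:eps}
\|\varepsilon\|_*\le\big(L\sqrt{2V}+2\delta\bar\tau\big)\sqrt X .
\end{equation}

\subsection{Error of the network correction}

Define
\[
\xi_i^t=\sum_{j=t^\circ+1}^t\big(\tilde a_i^j-\nabla f_i(x^j)+\nabla f_i(x^{j-1})\big),\qquad
\zeta_i^t=c_i^{t^\circ}-\nabla\psi_i(x^{t^\circ}).
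\]
Since $y^{t^\circ}=\nabla\phi(x^{t^\circ})$, equation \eqref{eq:p} reads $p_i^t=\nabla\psi_i(x^t)+\xi_i^t+\zeta_i^t-\varepsilon^t$. This also holds for $t<0$. Therefore
\begin{equation}\label{eq:split}
g^t-\nabla f(x^t)=\Big(\varepsilon^t-\frac1n\sum_i\varepsilon^{t-\tau_i}\Big)
+\frac1n\sum_i\big(\nabla\psi_i(x^{t-\tau_i})-\nabla\psi_i(x^t)\big)
+\frac1n\sum_i\xi_i^{t-\tau_i}+\frac1n\sum_i\zeta_i^{t-\tau_i}.
\end{equation}
We bound the four terms in the norm $\|\cdot\|_*$.

The first is at most $2\|\varepsilon\|_*$. The second is at most $2\delta\bar\tau\sqrt X$, because $\nabla\psi_i$ is $2\delta$-Lipschitz and $x^t-x^{t-\tau_i}$ is a sum of $\tau_i$ delayed increments.

For the third, the conditional variance of $\tilde a_i^j$ is at most $nL^2\|x^j-x^{j-1}\|^2/(kB)$. If $\pi=1$, this follows from the batch size. If $\pi<1$, it follows by bounding the second moment by $L^2\|x^j-x^{j-1}\|^2/\pi$. Each $\tilde a_i^j$ occurs in $\xi_i^t$ for at most $2Q-2$ values of $t$. The squared norm of the third term is therefore at most
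\[
\frac{(2Q-2)L^2X}{kB}\le2L^2VX .
\]

For the fourth, $q\lambda_i^j$ has variance $q-1$. So the anchor update at index $j$ has conditional variance at most $4\delta^2(q-1)\|x^j-x^{j-Q}\|^2$. It enters at most $q-1$ anchors, each of which is used for $Q$ values of $t$. Also, $\sum_j\E\|x^j-x^{j-Q}\|^2\le QX$, where $j$ runs over the positive multiples of $Q$ below $T$. The squared norm of the fourth term is thus at most $4\delta^2(q-1)^2Q^2X/n$.

Combining these bounds with \eqref{eq:eps} and \eqref{eq:split} gives
\[
\|g-\nabla f(x)\|_*\le\Big(3L\sqrt{2V}+6\delta\bar\tau+\frac{2\delta(q-1)Q}{\sqrt n}\Big)\sqrt X .
\]
The lemma follows from $3\sqrt2\le5$ and the bound on $\bar\tau$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We show that a correct protocol must solve a mean estimation problem many times in succession.

A \emph{template} is a family of vectors $(w_z)_{z\in\cM}$ in some $\R^{d_1}$ whose mean $\bar w$ has norm one. Let $\bar w_i$ be its mean over $\cM_i$, and put
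\[
A=\max_z\|w_z\|\ge1,\qquad A'=\max_i\|\bar w_i-\bar w\| .
\]
A set $\cK\subseteq\cM$ is \emph{informative} if the projection of $\bar w$ onto $\operatorname{span}\{w_z:z\in\cK\}$ has norm greater than $1/8$. Supersets of informative sets are informative, and the empty set is not.

Consider an interval of an execution that contains $P'$ computation steps, $W'$ IFO calls and $R'$ rounds. Call it a \emph{stage} if, for some agent $i$, the samples queried during the interval by agents within distance $R'$ of $i$ form an informative set.

\begin{lemma}[Reduction to stages]\label{lem:stage}
There is a universal $c_1\in(0,1]$ with the following property. Let $K\ge2048$ and fix a template. Suppose $\beta_1,\beta_2,\beta_3\ge0$ are such that every stage has $\beta_1P'+\beta_2W'+\beta_3R'\ge1$. Then every correct protocol satisfies
\[
\beta_1\sP+\beta_2\sW+\beta_3\sR\ge c_1\big(1+K\min\{1/A,\ \theta/A'\}\big).
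\]
\end{lemma}

The next two subsections prove the lemma, and the third applies it. By translation we may assume $x^0=0$.

\subsection{The hard instance}

The form of the chain is taken from \cite{ptj}. Fix a smooth nondecreasing function $G$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\Psi(x)=x/\sqrt{1+\|x\|^2}$. Let $U_1,\dots,U_I$ be independent, uniformly random linear isometries from $\R^{d_1}$ into $\R^{d_0}$. For $x=(x_1,\dots,x_I)\in(\R^{d_0})^I$, put $\gamma_0=1$ and $\gamma_j=\langle U_j\bar w,\Psi(x_j)\rangle$ for $j\in[I]$. Define
\begin{equation}\label{eq:hard}
\ell_0(x;z)=\frac{\|x\|^2}{100}-\sum_{j=1}^IG(\gamma_{j-1})\big(1+\langle U_jw_z,\Psi(x_j)\rangle\big).
\end{equation}
The mean loss is $F(x)=\|x\|^2/100-\sum_jG(\gamma_{j-1})(1+\gamma_j)$, so $F(0)-\inf F\le2I$.

\paragraph{Smoothness.}
The map $\Psi$ and its first two derivatives are bounded in operator norm by universal constants. The $j$-th term of \eqref{eq:hard} therefore has Hessian norm $O(A)$. It involves only $x_{j-1}$ and $x_j$, so terms of the same parity act on disjoint blocks. Hence $\ell_0(\cdot;z)$ is $C_0A$-smooth for a universal $C_0$.

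The local objective of agent $i$ differs from $F$ by $-\sum_jG(\gamma_{j-1})\langle U_j(\bar w_i-\bar w),\Psi(x_j)\rangle$. By the same argument, the heterogeneity is at most $C_0A'$.

\paragraph{Large gradients.}
We claim that
\begin{equation}\label{eq:barrier}
\|\nabla F(x)\|<1/32\quad\Longrightarrow\quad\gamma_I\ge1/2 .
\end{equation}
Suppose $\gamma_I<1/2$, and let $j$ be the first index with $\gamma_j<1/2$. Write $\sigma=\sqrt{1+\|x_j\|^2}$ and $e=U_j\bar w$. Put $\kappa=1+G'(\gamma_j)(1+\gamma_{j+1})\ge1$, with $\kappa=1$ if $j=I$. Since $G(\gamma_{j-1})=1$,
\[
\nabla_{x_j}F=\frac{x_j}{50}-\kappa\Psi'(x_j)e=\Big(\frac1{50}+\frac{\kappa\gamma_j}{\sigma^2}\Big)x_j-\frac\kappa\sigma e .
\]
There are three cases.
\begin{itemize}
\item Let $\|x_j\|\le2$. The symmetric matrix $\Psi'(x_j)$ has smallest eigenvalue $\sigma^{-3}\ge5^{-3/2}$. So $\|\nabla_{x_j}F\|\ge5^{-3/2}-1/25>1/32$.
\item Let $\|x_j\|>2$ and $\gamma_j\le0$. Then $\langle\nabla_{x_j}F,x_j\rangle=\|x_j\|^2/50-\kappa\gamma_j/\sigma^2\ge\|x_j\|^2/50$. So $\|\nabla_{x_j}F\|>1/25$.
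\item Let $\|x_j\|>2$ and $0<\gamma_j<1/2$. The angle between $x_j$ and $e$ has cosine $\gamma_j\sigma/\|x_j\|\in(0,\sqrt5/4)$. The component of $\nabla_{x_j}F$ orthogonal to $e$ thus has norm at least $\frac1{25}\cdot\frac{\sqrt{11}}4>1/32$.
\end{itemize}
This proves \eqref{eq:barrier}.

\paragraph{Scaling.}
Put $\mu=\min\{L/A,\delta/A'\}/C_0$ and $I=\lfloor\mu\Delta/(8192\epsilon)\rfloor$. If $I\ge1$, use the losses
\[
\ell(x;z)=\mu\lambda^2\ell_0(x/\lambda;z),\qquad\lambda=64\sqrt\epsilon/\mu .
\]
They are $L$-smooth, have heterogeneity at most $\delta$, and have gap at most $2I\mu\lambda^2\le\Delta$.

If $I=0$, reset $I=1$ and $\mu=L$, and scale $\ell_0(x;z)=\frac12\|x\|^2-\langle U_1w_z,x\rangle$ in the same way. This instance is $L$-smooth, has heterogeneity zero, and has gap $2048\epsilon/L\le\Delta$. It also satisfies \eqref{eq:barrier}, since $\|x-U_1\bar w\|<1/32$ implies $\gamma_1\ge(31/32)/\sqrt{1+(33/32)^2}>1/2$.

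In both cases,
\begin{equation}\label{eq:I}
I\ge2c_1\big(1+K\min\{1/A,\theta/A'\}\big)
\end{equation}
for a universal $c_1\in(0,1]$. From now on we express points in the unscaled coordinates. By Markov's inequality, a correct protocol has $\|\nabla f(\xout)\|^2<4\epsilon$ with probability at least $3/4$. By \eqref{eq:barrier}, its output then has $\gamma_I\ge1/2$.

\subsection{Flow of information}

The \emph{pattern} of an execution lists the type of each step, the sample (if any) queried by each agent in each computation step, and the agent that outputs. The number of possible patterns is finite and independent of $d_0$.

Fix a pattern. Give each agent sets $\cK_1,\dots,\cK_I$, initially empty, and update them as follows.
\begin{itemize}
\item When the agent queries $z$, add $z$ to $\cK_1$. Also add it to each $\cK_j$, $j\ge2$, for which $\cK_{j-1}$ was informative before the query.
\item In a round, replace each set by its union with the corresponding sets of the neighbors.
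\end{itemize}
These sets depend only on the pattern.

Next define a \emph{surrogate execution} that is forced to follow the pattern. Each agent chooses its points and messages by applying the protocol to its surrogate history, with a fixed default when the protocol prescribes none. A query is answered from \eqref{eq:hard} after deleting every term $j\ge2$ for which the caller's $\cK_{j-1}$ is not informative. Nothing is deleted in the quadratic instance.

By induction on the steps, an agent's surrogate history is a function of
\begin{itemize}
\item the seed,
\item the vectors $U_jw_z$ with $j\in[I]$ and $z\in\cK_j$, and
\item the maps $U_j$ for which $\cK_j$ is informative.
\end{itemize}
Indeed, a retained term $j$ involves only $U_jw_z$ and, for $j\ge2$, the vector $U_{j-1}\bar w$. A round merges the information of neighbors.

Consider a surrogate query or output $x$, and an index $j$ for which the agent's $\cK_j$ is not informative. Split $\bar w=w_\parallel+w_\perp$ along $\operatorname{span}\{w_z:z\in\cK_j\}$ and its orthogonal complement. Then $\langle U_jw_\parallel,\Psi(x_j)\rangle\le1/8$. Condition on the seed, the other isometries, and the restriction of $U_j$ to this span. The point $x$ is now fixed, while $U_jw_\perp$ is uniform on a sphere of radius at most one in a subspace of dimension at least $d_0-d_1$. By Chebyshev's inequality,
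\[
\Pr(\gamma_j\ge1/4)\le\Pr\big(\langle U_jw_\perp,\Psi(x_j)\rangle\ge1/8\big)\le\frac{64}{d_0-d_1}.
\]

Take a union bound over all patterns, points and indices. For large enough $d_0$, with probability at least $3/4$ all these inequalities $\gamma_j<1/4$ hold together. On this event, every deleted term vanishes in a neighborhood of the query. A second induction then shows that the true execution equals the surrogate execution for its own pattern.

With probability at least $1/2$, this event occurs and the output has $\gamma_I\ge1/2$. The set $\cK_I$ of the output agent must then be informative. Let $t_j$ be the first step after which some agent has an informative $\cK_j$, and let $t_0=0$. No sample enters any $\cK_j$ until after step $t_{j-1}$, so $t_0<t_1<\dots<t_I$. A sample enters $\cK_j$ through a query by its owner and spreads by one hop per round. Hence each interval $(t_{j-1},t_j]$ is a stage.

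The execution thus contains $I$ disjoint stages with probability at least $1/2$. Taking expectations and using \eqref{eq:I} proves Lemma~\ref{lem:stage}. \qed

\subsection{Four templates}

Below, the symbols $e_\bullet$ denote orthonormal vectors.

\paragraph{Distant agents.}
Let $V_1,V_2$ each contain $\omega n$ agents and lie at distance $r\ge1$. Put $w_z=(e_1+8e_2)/(2\omega)$ for samples in $V_1$, $w_z=(e_1-8e_2)/(2\omega)$ for samples in $V_2$, and $w_z=0$ elsewhere. Then $\bar w=e_1$ and $A,A'\le5/\omega$.

Samples from only one of the two sets give a projection of norm at most $1/\sqrt{65}<1/8$. So every stage has $2R'\ge r$. As $\min\{1,\theta\}\ge\theta/2$, Lemma~\ref{lem:stage} gives $\sR\gtrsim r+\theta r\omega K$. Apply this to two agents at distance $D$, and to the pair defining $\Lambda$ after trimming the larger set. We get
\begin{equation}\label{eq:t1}
\sR\gtrsim D+\theta\Lambda K .
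\end{equation}

\paragraph{Identical data sets.}
Let $M\in[m]$. At each agent, form $M$ classes of $\lfloor m/M\rfloor$ samples. Put
\[
w_z=\frac m{\lfloor m/M\rfloor\sqrt M}\,e_l
\]
on class $l$, and $w_z=0$ on the remaining samples. Every local mean equals $M^{-1/2}\sum_le_l$, so $A'=0$ and $A\le2\sqrt M$. An informative set meets more than $M/64$ classes.

With $M=1$, every stage has $P'\ge1$ and $W'\ge1$. With $M=m$, every stage has $W'\ge m/64$. Therefore
\begin{equation}\label{eq:t2}
\sP\ge c_1K/2,\qquad\sW\ge c_1K/2,\qquad\sW\gtrsim\sqrt m\,K .
\end{equation}
For general $M$, a stage either contains a round or has $P'\ge M/64$. Hence
\[
\sR+\frac{64\sP}M\ge\frac{c_1K}{2\sqrt M}.
\]
Let $c=c_1/256$ and suppose $\sP\le c\sqrt mK$. By \eqref{eq:t2}, $\sP/(cK)\ge1$, so $M=\lceil(\sP/(cK))^2\rceil$ lies in $[m]$ and $\sqrt M=O(\sP/K)$. For this choice, $64\sP/M$ is at most half of the right side. Thus
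\begin{equation}\label{eq:t2b}
\sR\ge\frac{c_1K}{4\sqrt M}\gtrsim\frac{K^2}{\sP}.
\end{equation}

\paragraph{Orthogonal samples.}
Put $w_z=\sqrt N\,e_z$. Then $A=\sqrt N$, $A'=\sqrt{n-1}$, and every stage has $W'\ge N/64$. Hence
\begin{equation}\label{eq:t3}
\sW\gtrsim N+NK\min\{N^{-1/2},\theta n^{-1/2}\}=N+\min\{1,\theta\sqrt m\}\sqrt N\,K .
\end{equation}

\paragraph{Noise that cancels within each agent.}
For $\varrho\ge1$ and $z\in\cM_i$, put
\[
w_z=e_0+\varrho\Big(e_z-\frac1m\sum_{z'\in\cM_i}e_{z'}\Big).
\]
Every local mean equals $e_0$, so $A'=0$ and $A\le2\varrho$. Suppose $\cK$ is nonempty and contains at most $m/2$ samples of each agent. For $v=\sum_{z\in\cK}\kappa_zw_z$, Cauchy--Schwarz gives
\[
\|v\|^2\ge\varrho^2\sum_i\Big(\sum_{z\in\cK\cap\cM_i}\kappa_z^2-\frac1m\Big(\sum_{z\in\cK\cap\cM_i}\kappa_z\Big)^2\Big)
\ge\frac{\varrho^2}2\sum_{z\in\cK}\kappa_z^2\ge\frac{\varrho^2\langle v,e_0\rangle^2}{2|\cK|}.
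\]
So the projection of $e_0$ has squared norm at most $2|\cK|/\varrho^2$. Every stage therefore has $P'>m/2$ or $W'>\varrho^2/128$, and
\[
\frac{2\sP}m+\frac{128\sW}{\varrho^2}\ge\frac{c_1K}{2\varrho}.
\]
Choose $\varrho=512\sW/(c_1K)$, which is at least one by \eqref{eq:t2}. The second term on the left then equals half of the right side, which yields
\begin{equation}\label{eq:t4}
\sP\sW\gtrsim mK^2 .
\end{equation}

\paragraph{Conclusion.}
The bound \eqref{eq:lbR} follows from \eqref{eq:t1} and \eqref{eq:t2b}. The bound \eqref{eq:lbW} follows from \eqref{eq:t2}, \eqref{eq:t3} and \eqref{eq:t4}. Since $\sW\le n\sP$, inequalities \eqref{eq:t3} and \eqref{eq:t4} give $\sP\gtrsim m$ and $\sP\gtrsim\sqrt{m/n}\,K$. With \eqref{eq:t2}, this proves \eqref{eq:lbP}. \qed

\section{Proof of Corollary \ref{cor:frontier}}\label{app:frontier}

\paragraph{Choice of the batch size.}
If $\sP>c\sqrt mK$, take $b=\lceil\sqrt m\rceil$. Then $bK=O(\sP)$ and $mK/b\le\sqrt mK=O(\sW)$, and the last term of the round bound in \eqref{eq:upper} is absent.

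Otherwise take $b=\lceil\max\{\sqrt{m/n},\sP/K\}\rceil$, which is at most $\lceil\sqrt m\rceil$. Theorem~\ref{thm:lower} gives
\[
bK=O(\sP),\qquad mK/b\le mK^2/\sP=O(\sW),\qquad K/b\le K^2/\sP=O(\sR).
\]
The remaining terms of \eqref{eq:upper} appear in Theorem~\ref{thm:lower}, with $\Lambda$ in place of $\bD$. This proves the first assertion.

\paragraph{Comparison of $\bD$ and $\Lambda$.}
By \eqref{eq:h}, it remains to show $\bD=O(\Lambda\log n)$. We use the ball-growing method of \cite{awerbuch}, with step $\sigma=\lceil8\Lambda\rceil=O(\Lambda)$.

Pick a remaining agent, and let $B_l$ be the set of remaining agents within distance $l\sigma$ of it in the original graph. Take the least $l\ge0$ with $|B_{l+1}|\le2|B_l|$, so that $l\le\log_2n$. Call $B_{l+1}$ a cell and $B_l$ its core. Remove the cell and repeat until no agent remains. Each core contains at least half of its cell, and distinct cores are at distance greater than $\sigma$.

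Suppose every cell has at most $n/2$ agents. Collect cells until their total size first reaches $n/4$. This divides the cells into two groups with at least $n/4$ agents each. The corresponding unions of cores have at least $n/8$ agents each and lie at distance greater than $8\Lambda$, which contradicts the definition of $\Lambda$.

So more than half of the agents lie within distance $r_0=\sigma(\lfloor\log_2n\rfloor+1)$ of some agent $o$. For $r\ge1$, the agents at distance at least $r_0+r$ from $o$ form a smaller set, at distance at least $r$ from that ball. There are therefore at most $n\Lambda/r$ of them. Summing over $r$,
\[
\bD\le\frac1n\sum_i\dist(o,i)\le r_0+\Lambda(1+\ln n)=O(\Lambda\log n).\qquad\qed
\]

\end{document}
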